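# The Price of the Path Bound: Near-Quadratic Lower Bounds for Linear Formulations of Connectivity Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum connectivity interdiction, nodes are deleted from a graph to minimize the number of connected pairs or the size of the largest component. The exponential path formulation is known to have a compact equivalent with $O(n^2)$ variables and $O(nm)$ constraints. This paper proves that both figures are optimal, up to a factor $n^{o(1)}$, on every family of graphs with $n^{1+o(1)}$ edges and treewidth $n^{1-o(1)}$. Such families include bounded-degree expanders and supercritical sparse random graphs. The bounds cover linear formulations with arbitrary auxiliary variables, and they are robust. On these graphs, a formulation with polynomially many constraints and $n^{2-\varepsilon}$ variables gives, for suitable node costs, a bound that is weaker than the path bound by a factor $n^{\delta}$. This remains true when the path relaxation is granted any fixed multiple of the budget.

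**Keywords:** network interdiction, critical nodes, linear relaxation, extended formulations, lower bounds

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. The critical node problem asks for a set $B\subseteq V$, within a budget, whose deletion fragments $G$ as much as possible. We consider two measures of what remains:

- $F_1(B)$, the number of connected pairs of nodes in $G-B$;
- $F_2(B)$, the size of the largest component of $G-B$.

The path formulation (see Di Summa et al., 2012) has a deletion variable $x_v$ for every node and a variable $u_{ij}\ge0$ for every pair. It requires $u_{ij}\ge1-\sum_{v\in P}x_v$ for every $i$–$j$ path $P$. For $x\ge 0$, let $d_x(i,j)$ be the least weight of an $i$–$j$ path, end nodes included. Eliminating $u$ gives the *path bounds*

$$R_1(x)=\sum_{i<j}\bigl(1-d_x(i,j)\bigr)^+,\qquad R_2(x)=\max_i\sum_{j\in V}\bigl(1-d_x(i,j)\bigr)^+. \tag{1.1}$$

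They agree with $F_1$ and $F_2$ at binary points.

Pavlikov (2018) showed that $O(nm)$ constraints attain the path bound, and studied which of them can be dropped. Even on sparse graphs the resulting model has quadratic size, because it has a variable for every pair. Could a different choice of variables give a substantially smaller model of comparable strength?

We show that on sparse graphs of nearly linear treewidth it cannot. A linear formulation that approximates the path bound there has either $n^{2-o(1)}$ variables or superpolynomially many constraints. Only the $n$ deletion variables and the objective variable are prescribed, so the result does not follow from counting the $u_{ij}$.

Section 2 reviews known formulations and lower bounds. Section 3 proves the result for $F_1$. Section 4 treats $F_2$ and cardinality budgets, and Section 5 concludes.

## 2. Known Formulations and Lower Bounds

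Arulselvan et al. (2009) modeled $F_1$ with $O(n^3)$ triangle inequalities, and Dinh and Thai (2011) reduced their number to $O(nm)$. Veremyev et al. (2014) aggregated the inequalities into $O(n^2)$ constraints. Pavlikov (2018) refined the last two models into formulations P2 and P1, respectively, and proved that P2 has the path bound. Table 1 also lists the projection of the path formulation, which consists of the linear inequalities that describe $z\ge R_1(x)$.

| Formulation | Variables | Constraints | Relaxation |
|---|---|---|---|
| Path | $O(n^2)$ | exponential | $R_1$ |
| Projected path | $n+1$ | exponential | $R_1$ |
| P2 | $O(n^2)$ | $O(nm)$ | $R_1$ |
| P1 | $O(n^2)$ | $O(n^2)$ | can be weaker |

*Table 1: Formulations for $F_1$.*

I know of no earlier lower bound stated for these models. One can be derived from Aprile et al. (2017). On a bipartite graph, setting $z=0$ in a formulation at least as strong as $R_1$ leaves the vertex cover polytope. Their theorem then gives $\Omega(n\log n)$ inequalities on incidence graphs of projective planes.

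Two related results concern other problems. Pelleriti and Pokutta (2026) bound the number of inequalities needed for the spanning tree polytope. Braun et al. (2015) prove that small linear programs cannot approximate balanced separators with general demands well. The question here is how much it costs to match a relaxation that already has polynomial size.

The proof uses several known ideas. It passes to slack functions as in Yannakakis (1991), and uses Fourier analysis to build a functional that fools a linear program, as in Chan et al. (2016). The rank estimate in Lemma 3.5 is standard (see Alon, 2009). The process in Section 3.4 is a localization scheme in the sense of Chen and Eldan (2022). Steering a random process to keep given quantities nearly fixed is familiar from Lovett and Meka (2015).

## 3. The Lower Bound for Pairwise Connectivity

A *formulation* of a measure $F$ on $G$ is a polyhedron $Q$ in variables $(x,z,y)$ with two properties:

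- $0\le x\le1$ and $z\ge0$ on $Q$;
- for every $B\subseteq V$, some $y$ satisfies $(\mathbf 1_B,F(B),y)\in Q$.

The linear relaxation of any exact mixed integer linear model of $F$ is of this kind, once these bounds are included and before a budget is imposed. Coefficients are arbitrary real numbers, and equations are not counted. We call $Q$ *$(\varepsilon,C)$-small* if it has at most $n^C$ inequalities and, in addition, at most $n^{2-\varepsilon}$ variables or at most $n^{2-\varepsilon}$ inequalities.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ and integer $C\ge1$ there is $\delta>0$ such that the following holds for every fixed $\alpha\ge1$ and all large $n$. Let $G$ have $n$ nodes, at most $n^{1+\delta}$ edges and treewidth at least $n^{1-\delta}$. Let $Q$ be an $(\varepsilon,C)$-small formulation of $F_1$ on $G$. Then there are node costs $c\ge0$ and a budget $b>0$ such that*

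$$\min\{z:(x,z,y)\in Q,\ c^\top x\le b\}\;<\;n^{-\delta}\min\{R_1(x):x\ge0,\ c^\top x\le\alpha b\}. \tag{3.1}$$

*In particular, some point of $Q$ has $z<n^{-\delta}R_1(\alpha x)$.*

**Corollary 3.2.** *Consider graphs with $n^{1+o(1)}$ edges and treewidth $n^{1-o(1)}$, and formulations of $F_1$ on which $z\ge R_1(x)$. These formulations have at least $n^{2-o(1)}$ inequalities. If they have polynomially many inequalities, they also have at least $n^{2-o(1)}$ variables.*

P2, without its preprocessing of leaves, meets both bounds on these graphs. The hypotheses hold for bounded-degree expanders. They also hold with high probability for $G(n,\lambda/n)$ with fixed $\lambda>1$ (Lee et al., 2012).

The idea of the proof is as follows. Color an auxiliary graph with $K$ colors and cut the edges whose ends differ. Then fix the colors of a small fraction of the nodes, and join color $0$ to every other color $a$ by a long path carrying the signed mixture in Table 2.

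| Coloring | Segment 1 | Segment 2 | Segment 3 | Segment 4 | Weight |
|---|---|---|---|---|---|
| $\zeta^1$ | $0$ | $a$ | $a$ | $a$ | $1/2$ |
| $\zeta^2$ | $0$ | $0$ | $a$ | $a$ | $1/2$ |
| $\zeta^3$ | $0$ | $0$ | $0$ | $a$ | $1/2$ |
| $\zeta^0$ | $0$ | $a$ | $0$ | $a$ | $-1/2$ |

*Table 2: The ends have different colors, yet every edge is cut with total weight zero.*

The mixture merges the color classes at no deletion cost. A formulation sees only the cut edges and not the names of the colors. To detect the inconsistency it must therefore compare distant nodes, and with few variables it can compare only few pairs. We choose the paths and the fixed nodes so as to avoid those pairs.

### 3.1. Colorings of an auxiliary graph

Fix an integer $\ell$, let $\Delta$ be large, and put $N=\Delta^\ell$. A *word* is an element of $\{1,\dots,\Delta\}^\ell$. Write $w\to w'$ if $w'$ arises from $w$ by removing the first letter and appending a letter.

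The graph $H$ has nodes $(w,i)$ with $0\le i\le\Delta$. Distinct nodes $(w,i)$ and $(w',i')$ are adjacent if $w\to w'$ or $w'\to w$. The nodes with a given word form its *bundle*. Nodes with $i=0$ are *outer*, and the others are *core* nodes.

Let $K$ be a power of two, let $\Gamma=\mathbb F_2^{\log_2K}$, and put $\gamma=K^{-1/3}$. A *coloring* is a vector $\chi\in\Gamma^{V(H)}$. A function of colorings is *invariant* if it does not change when the same element of $\Gamma$ is added to all colors. For an edge $e=uv$ and node weights $\omega$, define the invariant functions

$$x_e(\chi)=\mathbf 1[\chi_u\ne\chi_v],\qquad Z(\chi)=\sum_{u,v}\omega_u\omega_v\mathbf 1[\chi_u=\chi_v].$$

**Proposition 3.3.** *Fix $\eta\in(0,1)$ and integers $C\ge1$ and $\ell\ge2/\eta$. There is $\delta_0>0$ such that the following holds for every fixed $\theta\in(0,1)$, all large $\Delta$, and $N^{\delta_0}\le K<2N^{\delta_0}$. Suppose we are given:*

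- *invariant functions $p_1,\dots,p_r$ with values in $[1,N^C]$, where $r\le N^C$, that span a space of dimension at most $N^{2-\eta}$;*
- *weights $\omega_v\in[0,N^{-1/2}]$ with sum at most $1$;*
- *at most $\sqrt N$ forbidden words.*

*Then there are a linear functional $\Lambda$ on functions of colorings, a node $o$, and a set $U$ of at least $\gamma N\Delta/8$ nodes such that:*

*(a) $\Lambda(1)=1$ and $\Lambda(p_i)\ge0$ for all $i$;*

*(b) $\Lambda(Z)\le O(1/K)$;*

*(c) every $u\in U$ is joined to $o$ by a walk of length $O(1)$ that avoids the forbidden bundles and satisfies $\sum_e\Lambda(x_e)\le\theta$.*

Implied constants may depend on $\eta,C,\ell,\theta$. We first deduce the theorem from this proposition.

### 3.2. Proof of Theorem 3.1

Put $\eta=\varepsilon/2$ and $\ell=\lceil32/\varepsilon\rceil$. Take $\delta_0$ from Proposition 3.3, with $2C+3$ in place of $C$. Set

$$\delta=\min\{\varepsilon/32,\ \delta_0/100\},\qquad\Delta=\lfloor n^{(1-4\delta)/(\ell+4)}\rfloor,\qquad b=\frac1{2\alpha},\qquad\theta=\frac b8 .$$

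For large $n$ we have $N\ge n^{1-\varepsilon/4}\ge\sqrt n$, and hence $N^{2-\eta}\ge n^{2-\varepsilon}+2$.

**1. Embedding $H$.** Form a graph $G_0$ by replacing each node $v$ of $H$ with a path $T_v$ on $\Delta^3$ nodes. Replace each edge $uv$ with a new node, its *connector*, adjacent to one node of $T_u$ and one node of $T_v$. Degrees in $H$ are at most $2\Delta(\Delta+1)$, so the attachment nodes can be taken distinct. Then $G_0$ has maximum degree three and $\Theta(N\Delta^4)=\Theta(n^{1-4\delta})$ nodes and edges.

We use the following theorem of Korhonen and Lokshtanov (2024). A graph with $n$ nodes and $m$ edges that does not contain $G_0$ as an induced minor has a balanced node separator of size

$$O\Bigl(\log n\cdot\sqrt{|V(G_0)|+|E(G_0)|}\cdot\sqrt m\Bigr).$$

If $G$ excluded $G_0$, so would its induced subgraphs. Separating recursively would then give treewidth $O(n^{1-3\delta/2}\log^2n)$, contrary to the hypothesis.

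So $G$ contains an induced minor model of $G_0$. Write $T_v$ now for the union of the branch sets of the path $T_v$. For each edge $uv$ of $H$, take a shortest $T_u$–$T_v$ path through the branch set of its connector. Keep the first interior node as the connector, and add the other interior nodes to $T_v$.

We obtain disjoint, pairwise nonadjacent, connected sets $T_v$, each with at least $\Delta^3$ nodes. The connectors are pairwise nonadjacent single nodes, and each is adjacent to exactly the two sets it should join.

**2. Deletion sets.** Give $v$ the weight $(|T_v|+\deg_Hv)/(2n)$. These weights sum to at most $1$. Forbid a word if its bundle has weight above $N^{-1/2}$, and reset the weights in forbidden bundles to zero. Call the resulting weights $\omega$.

For a coloring $\chi$, let $B(\chi)$ consist of:

- all nodes outside the sets $T_v$ and the connectors;
- the sets $T_v$ of forbidden bundles, together with their connectors;
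- the connectors of all edges with $x_e(\chi)=1$.

Each component of $G-B(\chi)$ belongs to a single color $a$. The components of color $a$ have at most $2n\sum_{v:\chi_v=a}\omega_v$ nodes in total. Therefore

$$F_1(B(\chi))\le\bar F(\chi):=2n^2Z(\chi). \tag{3.2}$$

**3. Slack functions.** For every $B$, fix one point $(\mathbf 1_B,F_1(B),y)$ of $Q$. For $i\ge 1$, let $h_i(\chi)$ be the slack of the $i$th inequality of $Q$ at the point chosen for $B(\chi)$. Let $h_0(\chi)=\bar F(\chi)-F_1(B(\chi))$. All these functions are nonnegative and invariant.

Discard those that vanish identically, and put $p_i=1+N^{2C+2}h_i/\max h_i$. Slacks are affine in the variables, so the $p_i$ span a space of dimension at most $n^{2-\varepsilon}+2$. Proposition 3.3 gives $\Lambda$, $o$ and $U$, and (a) implies

$$\Lambda(h_i)\ge-N^{-2C-2}\max h_i. \tag{3.3}$$

**4. Costs.** Let $\hat U=\bigcup_{u\in U}T_u$, so that $|\hat U|=\Omega(\gamma n^{1-4\delta})$. Join each pair of nodes of $\hat U$ by a walk in $G$ that passes through $T_o$ and follows the two corresponding walks from (c). Let $c_v$ be the number of visits to $v$, averaged over the pairs.

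The only nodes of these walks that can lie in $B(\chi)$ are connectors, and the connector of $e$ does so exactly when $x_e(\chi)=1$. Hence $c^\top\mathbf 1_{B(\chi)}=O(1)$ and $\Lambda(c^\top\mathbf 1_{B(\cdot)})\le2\theta=b/4$.

If $x\ge0$ and $c^\top x\le\alpha b=1/2$, then

$$d_x(i,j)\text{ averages at most }1/2\text{ over the pairs in }\hat U. \tag{3.4}$$

So the minimum on the right of (3.1) is $\Omega(\gamma^2n^{2-8\delta})$.

**5. Duality.** By (b), we can choose $z_0=\Theta(n^2/K)$ with $\Lambda(\bar F)\le z_0/4$. Suppose that $z/z_0+c^\top x/b\ge1$ holds throughout $Q$. By Farkas' lemma there are nonnegative numbers $\lambda,\lambda_i$ with

$$f:=\bar F/z_0+c^\top\mathbf 1_{B(\cdot)}/b-1=\lambda+\sum_{i\ge0}\lambda_ih_i .$$

Each term satisfies $\lambda_i\max h_i\le\max f=O(K)$, and there are at most $N^{2C}+1$ terms. By (3.3), $\Lambda(f)\ge-o(1)$. But $\Lambda(f)\le\frac14+\frac14-1$, a contradiction.

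Thus some point of $Q$ has $z<z_0$ and $c^\top x<b$. The minimum on the right of (3.1) exceeds $z_0$ by a factor $\Omega(K^{1/3}n^{-8\delta})$. This is more than $n^\delta$, because $K\ge n^{\delta_0/2}$. ∎

### 3.3. Few characters are visible

The rest of Section 3 proves Proposition 3.3. Put

$$J=2C+4,\quad L=4\ell(J+1),\quad\beta=\frac{\theta}{4(L+2\ell)},\quad\tau=K^{-3L-6},\quad t=(C+2)\ln N .$$

Every factor $K^{O(1)}$ below has an exponent that depends only on $C$ and $\ell$. We choose $\delta_0$ so small that all these factors are at most $N^{1/(4\ell)}$. For large $\Delta$ we have $t\le K$.

For $S\in\Gamma^{V(H)}$, the *character* $\chi^S$ is $(-1)^{\sum_v\langle S_v,\chi_v\rangle}$. Its *degree* is the size of the support of $S$. A function $f$ is *tame* if it is positive and $\max f\le e^t\min f$. Fixing or averaging coordinates preserves tameness.

**Lemma 3.4.** *If $f$ is tame, then under the uniform distribution*

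$$\sum_{\deg S=d}(E[f\chi^S])^2\le e^2K^{2d}(Ef)^2 .$$

*Proof.* On the Boolean cube, the Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) bounds the Fourier weight at degree $d$ by $t^d\|f\|_{1+1/t}^2$. Tameness gives $\|f\|_{1+1/t}\le e\,Ef$.

For general $K$, choose a uniform nonzero $s_v\in\Gamma$ for each node. Apply the Boolean bound to the conditional expectation of $f$ given the bits $\langle s_v,\chi_v\rangle$. Each character of degree $d$ is counted with probability $(K-1)^{-d}$, so the sum is at most $e^2(Kt)^d(Ef)^2$. ∎

A *state* $\sigma$ assigns labels in $\Gamma$ to some of the core nodes. It defines a product distribution on colorings, with expectation $E_\sigma$. A labeled node takes its label as its color with probability $1-\beta$, and takes a uniform color otherwise. All other nodes are uniform. The state with no labels is denoted $\emptyset$.

A nonzero $S$ is *$\rho$-visible* at $\sigma$ if its support is unlabeled and $|E_\sigma[p_i\chi^S]|\ge\rho E_\sigma p_i$ for some $i$.

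**Lemma 3.5.** *For fixed $d$, every state has $O(N^{2-\eta}K^{2d}\rho^{-2})$ $\rho$-visible characters of degree at most $d$.*

*Proof.* Let $k$ be their number, and choose a witness $p_S$ among the $p_i$ for each of them. Consider the $k\times k$ matrix

$$A_{S,S'}=E_\sigma[p_S\chi^{S'}]\big/E_\sigma[p_S\chi^S].$$

It has unit diagonal and rank at most $N^{2-\eta}$. Apply Lemma 3.4 after averaging out the labeled nodes. It shows that each row has squared norm $O(K^{2d}\rho^{-2})$. The claim follows from $k^2=(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$. ∎

### 3.4. A labeling process

Give every core node $v$ a uniform label $\xi_v$ and a Poisson clock of rate one, all independently. A *rule* declares some unlabeled nodes *blocked*, depending on the time and the current state. When the clock of an unlabeled, unblocked node $v$ rings, $v$ receives the label $\xi_v$. The process runs until time $\gamma$, and $\sigma_s$ denotes its state at time $s$. We write $\Pr$ and $\mathbb E$ for the randomness of the construction.

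Giving $v$ the label $a$ multiplies the density of colorings by

$$\beta+(1-\beta)K\mathbf 1[\chi_v=a]=1+(1-\beta)\sum_{a'\ne0}(-1)^{\langle a',a+\chi_v\rangle}. \tag{3.5}$$

This factor averages to $1$ over $a$. So $E_{\sigma_s}f$ is a martingale for every function $f$.

**Lemma 3.6.** *Let $f$ be tame and let $X_s=E_{\sigma_s}f$. The following hold for any initial state and any rule.*

*(i) $\mathbb EX_\gamma^{5/4}\le2X_0^{5/4}$.*

*(ii) With probability at least $1-N^{-C-1}$, $\max_sX_s=O(X_\gamma)$.*

*(iii) Suppose that $|g|\le f$, and that every permitted step from a state $\sigma$ changes $E_\sigma g$ by at most $\gamma^{1/2}E_\sigma f$. Then with probability at least $1-N^{-C-1}$,*

$$|E_{\sigma_\gamma}g-E_{\sigma_0}g|\le\gamma^{1/4}\max_sX_s .$$

*Proof.* Fix a state $\sigma$. Let $\rho_{v,a}\in[\beta,K]$ be the factor by which $E_\sigma f$ changes when $v$ receives the label $a$, and let $\varphi(\rho)=\rho\ln\rho-\rho+1$.

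Reweight the distribution of $\sigma$ by $f$. The reweighted distribution has relative entropy at most $t$ with respect to that of $\sigma$. By convexity, $\operatorname{avg}_a\varphi(\rho_{v,a})$ is at most the relative entropy of its marginal at $v$. Relative entropy with respect to a product distribution is superadditive, so

$$\sum_{v\text{ unlabeled}}\operatorname{avg}_a\varphi(\rho_{v,a})\le t. \tag{3.6}$$

Let $\kappa>1$ or $\kappa<0$. Comparing second derivatives on $[\beta,K]$ gives

$$\rho^\kappa-1-\kappa(\rho-1)\le D_\kappa\varphi(\rho),\qquad D_\kappa=\kappa(\kappa-1)\max_{\beta\le\rho\le K}\rho^{\kappa-1}.$$

Since $\operatorname{avg}_a\rho_{v,a}=1$, it follows from (3.6) that $X_s^\kappa e^{-D_\kappa ts}$ is a supermartingale.

For $\kappa=5/4$ we have $D_\kappa t\gamma\le tK^{-1/12}=o(1)$. This proves (i).

For (ii), choose $\kappa=-\Theta(\log N)$ so that $\beta^{\kappa-1}=\gamma^{-1/2}$. Again $D_\kappa t\gamma=o(1)$. For any stopping time $T\le\gamma$ and any $A>1$, Markov's inequality gives $\Pr(X_\gamma<X_T/A)\le2A^\kappa$. Take a union bound over time $0$ and the at most $N^2$ jump times, and let $A$ be a large constant.

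For (iii), let $I_{v,a}$ be the change in $E_\sigma g$ caused by a permitted step. Let $\rho'_{v,a}$ be the factors for the function $2f+g\in[f,3f]$. They satisfy (3.6) with $t+\ln3$ in place of $t$. We have

$$|I_{v,a}|/E_\sigma f\le\min\{1,\ 3|\rho'_{v,a}-1|+2|\rho_{v,a}-1|\}.$$

Also $\varphi(\rho)\ge\frac14\min\{1,(\rho-1)^2\}$. Hence $\sum_v\operatorname{avg}_aI_{v,a}^2=O(t)(E_\sigma f)^2$, where the sum is over permitted nodes.

Fix a level $Y$ and stop the process when $X_s$ first exceeds $Y$. Let $\lambda=1/(\gamma^{1/2}Y)$, so that $|\lambda I_{v,a}|\le1$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the stopped process satisfies

$$\mathbb E\exp\bigl(\pm\lambda(E_{\sigma_\gamma}g-E_{\sigma_0}g)\bigr)\le e^{O(t)}.$$

A deviation of $\gamma^{1/4}Y/2$ therefore has probability at most $2\exp(O(t)-\gamma^{-1/4}/2)$. Take a union bound over the $O(t)$ relevant levels $Y=2^j\min f$, $j\ge0$. One of them lies in $[\max_sX_s,\,2\max_sX_s)$, and for that level the process is never stopped. ∎

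Our rule will depend on the characters that we wish to hide, so Lemma 3.5 cannot be applied directly to the state it produces. The next lemma removes this dependence. From now on the initial state is $\emptyset$.

**Lemma 3.7.** *Let a rule and a character $S$ of degree at most $L+2$ be chosen jointly at random, independently of the clocks and labels. The character may be undefined for some outcomes. Suppose that $\Pr(S=S_0)=O(N^{-2})$ for every $S_0$. Then for every $s\le\gamma$,*

$$\Pr(S\text{ is }\tau\text{-visible at }\sigma_s)\le K^{O(1)}N^{-\eta}.$$

*Proof.* Let $\sigma^*$ be the state produced at time $s$ by the same clocks and labels when nothing is blocked. It is independent of $S$.

Condition on $S$, the rule, and the trajectory up to time $s$. Suppose that $S$ is $\tau$-visible at $\sigma=\sigma_s$, with witness $p$. Rings of blocked nodes have had no effect on the trajectory. Hence $\sigma^*$ arises from $\sigma$ by giving each unlabeled node $v$ a uniform label with probability $1-e^{-s_v}$, independently. Here $s_v\le\gamma$ is the time for which $v$ was blocked.

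With probability at least $1/2$, no node in the support of $S$ receives a label in this way. Condition on this event too. Then $\sigma^*$ is distributed as the outcome of a labeling process started at $\sigma$. Put

$$X=E_{\sigma^*}p/E_\sigma p,\qquad Y=E_{\sigma^*}[p\chi^S]/E_\sigma p .$$

We have $|Y|\le X$ and, by the martingale property, $|\mathbb EY|\ge\tau$. Lemma 3.6(i) gives $\mathbb EX^{5/4}\le2$. With $T=(8/\tau)^4$, it follows that $\mathbb E[X\mathbf 1_{X>T}]\le\tau/4$, and so

$$\Pr(|Y|\ge\tau/2,\ X\le T)\ge\tau/(4T).$$

On this event $S$ is $\tau/(2T)$-visible at $\sigma^*$. By independence and Lemma 3.5, the unconditional probability that $S$ is $\tau/(2T)$-visible at $\sigma^*$ is at most $K^{O(1)}N^{-\eta}$. Dividing by $\tau/(8T)$ proves the lemma. ∎

### 3.5. Proof of Proposition 3.3

**1. Links and patterns.** For every nonzero $a\in\Gamma$, draw an independent uniform string of $L+\ell$ letters. Its consecutive windows are words $w_{a,0}\to\dots\to w_{a,L}$. Their outer nodes form *link $a$*.

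Call the pairs $(a,j)$ *positions*. There are $O(K)$ of them, so at most $K^2$. Two positions are *distant* if they lie on different links or their indices differ by at least $\ell$. Pairwise distant positions carry independent uniform words. Any two positions carry the same word with probability $1/N$, even if their windows overlap. So with probability $1-o(1)$:

**(E1)** All positions carry distinct words.

A *pattern* $\pi$ assigns an element of $\Gamma$ to each position. It is *local* if its support contains no two distant positions. There are at most $K^{3d}$ patterns of degree $d$. If the words on its support are distinct, $\pi$ defines a character $S(\pi)$ on the outer nodes.

For a function $f$ of colorings, let $\bar f$ be its average over the outer colors, and let $\hat f(\pi)$ be the same average of $f\chi^{S(\pi)}$. Both are functions of the core colors. Put $\hat f(\pi)=0$ if $S(\pi)$ is undefined.

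Suppose that $\pi$ has degree $d$ and that its support contains $k$ pairwise distant positions. Then $\Pr(S(\pi)=S_0)\le(d/N)^k$ for every $S_0$. By Lemma 3.4 and $d\le K^2$, for tame $f$ and any fixed core colors,

$$\mathbb E\,\hat f(\pi)^2\le e^2K^{4d}N^{-k}\bar f^{\,2}. \tag{3.7}$$

We can always take $k\ge d/\ell$, and $k\ge2$ if $\pi$ is not local.

For $1\le q\le J$, *site $q$* of a link is the edge between positions $4\ell q$ and $4\ell q+1$. Its *block* consists of the positions $j$ with $|j-4\ell q|\le\ell$. The *zone* of a link consists of the positions with $3\ell\le j\le L-3\ell$.

Let $\mathcal B$ be the set of nonzero patterns that are supported on a single link and are either nonlocal or supported in its zone. Then $|\mathcal B|\le K^{L+2}$.

**2. The rule and the functional.** Block an unlabeled core node $v$ at a state if $S(\pi)+a'\mathbf 1_v$ is $\tau$-visible at that state for some $\pi\in\mathcal B$ and some $a'\ne0$. Here $a'\mathbf 1_v$ has entry $a'$ at $v$ and zero elsewhere. Run the process with this rule, and let $\sigma=\sigma_\gamma$.

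For $1\le q\le J$, let $\zeta_a^q$ color link $a$ with $0$ before site $q$ and with $a$ after it. Let $\zeta_a^0$ start with $0$ and switch between $0$ and $a$ at sites $1$, $2$ and $3$, as in Table 2. Let $f_a^q$ be the function of the core colors obtained from $f$ by fixing link $a$ to $\zeta_a^q$ and averaging the other outer colors. Under (E1), define

$$\Phi f=\bar f+\sum_{a\ne0}\Bigl(\frac{f_a^1+f_a^2+f_a^3-f_a^0}2-\bar f\Bigr),\qquad\Psi f=\sum_{a\ne0}\sum_{q=0}^J(f_a^q-\bar f),$$

$$\Lambda(f)=E_\sigma\bigl[(1-\beta)\Phi f+\beta\bar f+\gamma^{1/5}\Psi f\bigr]. \tag{3.8}$$

Clearly $\Lambda(1)=1$. The last two terms in (3.8) will absorb errors, which we measure by the tame function

$$M_p=\bar p+\sum_{a\ne0}\sum_{q=0}^J|p_a^q-\bar p|,\qquad p\in\{p_1,\dots,p_r\}.$$

**3. Four likely events.** Each of the following holds with probability $1-o(1)$, simultaneously for all $p\in\{p_1,\dots,p_r\}$.

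**(E2)** Every link has a *quiet* site for $p$. This means that $|E_\emptyset\hat p(\pi)|<\tau E_\emptyset p$ for all nonzero $\pi$ supported in the block of the site.

To see this, apply (3.7) to $p$ averaged over the core colors. By Markov's inequality, a site fails to be quiet with probability at most $K^{O(1)}/N\le N^{-1/2}$. Different blocks use disjoint letters, so all $J$ sites fail with probability at most $N^{-C-2}$. A union bound over links and functions gives (E2).

**(E3)** No nonlocal pattern of degree at most $L+1$ is $\tau$-visible at $\emptyset$ or at $\sigma$.

This follows from Lemma 3.7 and a union bound over $K^{O(1)}$ patterns.

**(E4)** $\sum_{\deg\pi>L+1}E_\sigma|\hat p(\pi)|\le K^{-3}$.

By the martingale property and (3.7), the left side has expectation at most

$$eN^C\sum_{d>L+1}\bigl(K^5N^{-1/(2\ell)}\bigr)^d=O(N^{C-L/(4\ell)})=O(N^{-C-5}).$$

Markov's inequality and a union bound give (E4).

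**(E5)** $E_\sigma\Psi p\ge E_\sigma M_p-O(\ln^2N)\,E_\sigma p$.

Fix the core colors. Put $Y_a=\sum_q(1-p_a^q/\bar p)^+$, with $Y_a=0$ if link $a$ repeats a word. These variables are independent and lie in $[0,J+1]$. Expanding $p_a^q-\bar p$ in patterns and using (3.7) gives $\mathbb EY_a\le K^{O(1)}N^{-1/2}\le1/K$. Hence $\mathbb E\exp(\sum_aY_a/(J+1))=O(1)$.

It follows that $\bar p\,(\sum_aY_a-\ln^2N)^+$ has expectation smaller than every inverse power of $N$. By the martingale property and Markov's inequality, with probability $1-o(1)$ its $E_\sigma$-value is at most $1\le E_\sigma p$ for every $p$. Now (E5) follows from the identity $M_p=\bar p+\Psi p+2\bar p\sum_aY_a$, valid under (E1).

**4. Property (a).** Fix $p$, and choose a quiet site $q(a)$ on each link. This choice depends only on the links and on $p$. Let $p^\zeta\ge0$ be obtained from $p$ by fixing every link $a$ to $\zeta_a^{q(a)}$ and averaging the other outer colors. Put

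$$g=\sum_{a\ne0}\Bigl(\frac{p_a^1+p_a^2+p_a^3-p_a^0}2-p_a^{q(a)}\Bigr).$$

Then $|g|\le2M_p$.

The function $\Phi p-g=\bar p+\sum_a(p_a^{q(a)}-\bar p)$ is the Fourier expansion of $p^\zeta$ with the patterns that meet two or more links omitted. Those patterns are nonlocal. By (E3) and (E4),

$$E_\sigma\Phi p\ge E_\sigma g-3K^{-3}E_\sigma p. \tag{3.9}$$

It remains to bound $E_\sigma g$. Write $g=\sum_\pi\nu(\pi)\hat p(\pi)$, where $\pi$ ranges over nonzero patterns supported on one link. For $\pi$ on link $a$,

$$\nu(\pi)=\tfrac12\bigl[(\zeta_a^1)^\pi+(\zeta_a^2)^\pi+(\zeta_a^3)^\pi-(\zeta_a^0)^\pi\bigr]-(\zeta_a^{q(a)})^\pi,$$

where $\zeta^\pi=\pm1$ is the value of the character at $\zeta$. Thus $|\nu(\pi)|\le3$. If $\pi$ is local and not supported in the zone, all these colorings agree on its support, and $\nu(\pi)=0$. So only patterns in $\mathcal B$ occur.

We claim that every term satisfies $|\nu(\pi)E_\emptyset\hat p(\pi)|\le3\tau E_\emptyset p$. There are four cases.

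- If $\pi$ is nonlocal, use (E3).
- If the entries of $\pi$ have nonzero sum, then $E_\emptyset\hat p(\pi)=0$, because $p$ is invariant.
- If $\pi$ is local and its support has positions on both sides of site $q(a)$, it lies in a quiet block.
- Otherwise $\pi$ is local, has sum zero, and satisfies $(\zeta_a^{q(a)})^\pi=1$. Its support straddles at most one of the sites $1,2,3$. If it straddles none, all four values in the bracket are $1$. If it straddles site $q$, then $\zeta_a^q$ and $\zeta_a^0$ differ by a constant on the support, so their values cancel, and the other two values are $1$. Either way $\nu(\pi)=0$.

Consequently $|E_\emptyset g|\le K^{-3}E_\emptyset p$.

By (3.5) and the rule, a permitted step from a state $\sigma'$ changes $E_{\sigma'}g$ by at most

$$3|\mathcal B|K\tau E_{\sigma'}p\le\gamma^{1/2}E_{\sigma'}M_p.$$

Condition on the links and apply Lemma 3.6(ii) and (iii) with $f=2M_p$. A union bound shows that, with probability $1-o(1)$, we have $|E_\sigma g|=O(\gamma^{1/4})E_\sigma M_p$ for every $p$. Together with (3.9) and (E5), this gives

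$$\Lambda(p)\ge\bigl(\gamma^{1/5}-O(\gamma^{1/4})\bigr)E_\sigma M_p+\bigl(\beta-O(\gamma^{1/5}\ln^2N)\bigr)E_\sigma p\ge0 .$$

**5. Property (b).** For every pair $u,v$ we have $|\Lambda(\mathbf 1[\chi_u=\chi_v])|=O(1)$, since at most two links contribute to (3.8). The pairs with $u=v$ or with a node on a link have total weight $O(KN^{-1/2})=O(1/K)$.

For any other pair, the value is the probability under $\sigma$ that $\chi_u=\chi_v$. This is at most $1/K$ unless both nodes carry the same label. By Markov's inequality, with probability at least $3/4$, the pairs of distinct core nodes with $\xi_u=\xi_v$ have total weight at most $4/K$. In that case (b) holds.

**6. Property (c).** Choose words $w^\circ,w$ and a nonzero color $a$ uniformly, independently of everything else. Define a *route* of words in three parts. It goes from $w^\circ$ to $w_{a,0}$ through the windows of their concatenation, then along link $a$, and then from $w_{a,L}$ to $w$ in the same way.

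Call the first $\ell$ and the last $\ell$ words of the route its *access words*. Every word of the route is uniform. Each access word is also independent of all the zones.

Let $v$ be the $i$th core node in the bundle of an access word, and let $\pi\in\mathcal B$ and $a'\ne0$. The character $S(\pi)+a'\mathbf 1_v$ takes any given value with probability $O(N^{-2})$. If $\pi$ is nonlocal, this is because $\pi$ has two distant positions. Otherwise it is because the word of $v$ is independent of the zone.

By Lemma 3.7, $v$ is blocked at any given time with probability at most $K^{O(1)}N^{-\eta}$. Integrating over time bounds the probability that its clock rings while it is blocked by the same quantity.

Call the route *good* if it has no forbidden word and no such ring occurs in the bundle of an access word. Since $\Delta\le N^{\eta/2}$, the route is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ over the links, the process and $w^\circ$, at least half of the pairs $(w,a)$ give good routes.

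Chernoff's bound gives one more event of probability $1-o(1)$. Every bundle contains, for every color $a$, at least $\gamma\Delta/(2K)$ core nodes $v$ that have $\xi_v=a$ and whose clocks rang. In the access bundles of a good route, all these nodes are labeled.

Fix an outcome in which all the events of steps 1–6 occur. Let $o$ be a node labeled $0$ in the bundle of $w^\circ$. Let $U$ consist of the nodes labeled $a$ in the bundle of $w$, over all good pairs $(w,a)$. Then

$$|U|\ge\frac{N(K-1)}2\cdot\frac{\gamma\Delta}{2K}\ge\frac{\gamma N\Delta}8 .$$

To reach $u\in U$ from $o$, follow its route. Use nodes labeled $0$ up to link $a$, then the link itself, and then nodes labeled $a$. Omit any step that stays at the same node. The walk has at most $L+2\ell$ edges, and they are of three kinds:

- For an edge of the link, $\Phi x_e=0$, as Table 2 shows.
- For an edge between an end of the link and a core node, the end has that node's label as its color in every $\zeta_a^q$. So $E_\sigma\Phi x_e\le\beta$.
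- For an edge between two equally labeled core nodes, $E_\sigma\Phi x_e\le2\beta$.

In each case $|\Psi x_e|\le J+1$. Hence $\Lambda(x_e)\le3\beta+o(1)\le4\beta$, and the sum along the walk is at most $\theta$. ∎

## 4. The Largest Component and Cardinality Budgets

**Proposition 4.1.** *Theorem 3.1 and Corollary 3.2 hold with $F_2$ and $R_2$ in place of $F_1$ and $R_1$.*

*Proof.* In Section 3.2, replace (3.2) by

$$F_2(B(\chi))\le2n\sqrt{Z(\chi)}\le\bar F(\chi):=n\bigl(K^{1/2}Z(\chi)+K^{-1/2}\bigr),$$

and take $z_0=\Theta(nK^{-1/2})$. The duality argument is unchanged. By (3.4), every $x\ge0$ with $c^\top x\le\alpha b$ has $R_2(x)\ge(|\hat U|-1)/2$. This exceeds $z_0$ by a factor $\Omega(K^{1/6}n^{-4\delta})$, which is more than $n^\delta$. ∎

So far, a formulation had to represent every deletion set. A model designed for a given cardinality budget $k$ need only represent the sets with $|B|\le k$, and it may include the inequality $\sum_vx_v\le k$. The lower bound persists for such models on explicit graphs.

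**Proposition 4.2.** *For every $\varepsilon\in(0,1)$ and integer $C\ge1$ there are $\delta>0$, an explicit infinite family of graphs of maximum degree three, and budgets $k=o(n)$ with the following property. For every fixed $\alpha\ge1$, the conclusions of Theorem 3.1 and of its version for $F_2$ hold on all large graphs of the family, even if $Q$ represents only the sets with $|B|\le k$.*

*Proof.* Take $G=G_0$, so that $n=\Theta(N\Delta^4)$, and let $k=|E(H)|=O(n/\Delta)$. Every bundle has weight $O(1/N)$, so no word is forbidden. Each set $B(\chi)$ then consists of connectors only and has size at most $k$. Steps 2–5 of Section 3.2 and the proof of Proposition 4.1 use no other deletion sets. ∎

This version does not use the induced minor theorem.

## 5. Conclusion

On graphs with $n^{1+o(1)}$ edges and treewidth $n^{1-o(1)}$, the two known ways of attaining the path bound are essentially the only options for a linear formulation. One either uses nearly quadratically many variables, as P2 does, or accepts superpolynomially many constraints, as the projected path formulation does. A compact model that saves a fixed power of $n$ in its number of variables loses a fixed power of $n$ in its bound, for some node costs. This holds for pairwise connectivity and for the size of the largest component.

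The costs in (3.1) depend on the formulation. The theorem therefore concerns the strength of a relaxation as a polyhedron, and it does not exclude a small model tailored to one cost vector. It also leaves open whether $(nm)^{1-o(1)}$ constraints are needed on dense graphs, and whether a similar bound holds for maximizing the number of components.
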